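# Neighborhood VAR on an arbitrary metric: exact minimax risk and the sample size needed to attain it

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a neighborhood vector autoregression (NVAR), each of $p$ time series depends only on the series within a certain distance of it. The known error bounds for this model treat the largest neighborhood size $\tau$ as a constant. We let $\tau$ grow, allow any distance matrix, and take martingale difference innovations. With $n\gtrsim\tau\log\tau+\log p$ observations and sub-Gaussian innovations, one recursive estimator attains the minimax rate in every norm that is invariant under sign changes of rows. The spectral norm rate is $\{(\tau+\log p)/n\}^{1/2}$, and for the isotropic Gaussian model of order one the constant is exact. The spectral, Frobenius and entrywise rates are retained when the radius is selected from the data, with no condition on signal strength. The sample size cannot be reduced: on some networks, no estimator is consistent in spectral norm from $c\,\tau\log\tau$ observations.

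## 1 Introduction

Time series recorded across a river system, a sensor field or a social network are often modeled by letting each series depend on the past of nearby series. Guo, Wang and Yao (2016) studied such a model for sites on a line. Hu, Ranganathan, Shao and Deng (2022) extended it to an arbitrary distance matrix and called it NVAR. Both papers fit each series by least squares and choose the radius by an information criterion. They show that the radius is recovered, and that the error is $O_P\{(p/n)^{1/2}\}$ in Frobenius norm and $O_P\{(\log p/n)^{1/2}\}$ in spectral norm. These rates assume a large coefficient in every row and absorb the neighborhood size $\tau$ into the constants. On a network, however, $\tau$ can grow exponentially with the radius.

Related work does not settle the dependence on $\tau$. Zheng and Cheng (2021) treat general linear restrictions, but need $n$ to exceed the total number of free coefficients. Wang and Tsay (2023) bound the entrywise error of restricted models under heavy tails. Jain et al. (2021) bound the prediction error when the support is known. Least squares and neighborhood selection for matrix-valued series are studied in arXiv:2511.09542. An entrywise or rowwise bound gives a spectral error of order at least $\tau/\sqrt n$, so consistency by that route needs $n\gg\tau^2$. On a lattice one can instead work with blocks of $O(\tau)$ sites, but a general network has no such blocks.

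In this article, we show that estimating an NVAR is exactly as hard as estimating its coefficients from one observation in Gaussian white noise of level $n^{-1/2}$, up to constants. This holds for every distance matrix and a wide class of norms once $n\gtrsim\tau\log\tau+\log p$. It gives sharp versions of both rates of Hu et al. (2022) for growing neighborhoods, without their signal condition. We also prove that the factor $\log\tau$ is necessary, already for consistency in spectral norm. To our knowledge, neither result was known.

Our estimator modifies the $W$-decorrelation recursion of Deshpande et al. (2018), which is related to the reverse replay of Jain et al. (2021). Their fixed regularization costs a logarithm in the variance. We let the regularization shrink with the remaining bias, which removes this loss. The radius is chosen by the method of Lepski (1991). In the lower bound on the sample size, hiding a coefficient behind many correlated regressors is an idea found in Cai and Guo (2017). Khamaru et al. (2021) proved lower bounds that exploit adaptive designs. The new step is a hierarchy that hides a whole column of the coefficient matrix while the innovation covariance stays well conditioned.

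Section 2 gives the model and the algorithm. Section 3 states the results, and Section 4 discusses them. The proofs are in the Appendix.

## 2 The Model and the Proposed Estimator

We observe $\mathbf y(1),\dots,\mathbf y(n)\in\mathbb R^p$, with $p\ge2$ and $n>q$, from
$$\mathbf y(t)=A_1\mathbf y(t-1)+\dots+A_q\mathbf y(t-q)+\mathbf e(t).\tag{1}$$
The order $q$ is fixed and known. Write $A=(A_1,\dots,A_q)$. We use $|\cdot|$ for the Euclidean norm, and $\|\cdot\|_2$, $\|\cdot\|_F$, $\|\cdot\|_{\max}$ for the spectral, Frobenius and entrywise maximum norms.

### 2.1 Neighborhoods and Loss Functions

Given a distance matrix $\mathbf D=\{d(i,j)\}$, put
$$\mathcal N_i^d=\{j:d(i,j)\le d\},\qquad \tau(d)=\max_i|\mathcal N_i^d|,\qquad m(d)=q\sum_i|\mathcal N_i^d|.$$
Let $\mathcal A(d)$ be the $m(d)$-dimensional space of matrices $A$ with $A_r(i,j)=0$ whenever $j\notin\mathcal N_i^d$. The true radius $d_0$ is the smallest $d\ge0$ with $A\in\mathcal A(d)$. Let $Z^d$ be the random element of $\mathcal A(d)$ whose free entries are independent $N(0,1)$.

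A seminorm $\Phi$ is *row-symmetric* if $\Phi(SB)=\Phi(B)$ for every diagonal sign matrix $S$. Examples are all Schatten norms, all $\ell_a\to\ell_b$ operator norms, all entrywise $\ell_a$ norms, and the forecast error $|Bv|$ at a given state $v$. For every $\mathbf D$,
$$E\|Z^d\|_2\asymp\{\tau(d)+\log p\}^{1/2},\qquad E\|Z^d\|_F\asymp m(d)^{1/2},\qquad E\|Z^d\|_{\max}\asymp(\log p)^{1/2}.\tag{2}$$
Only the first upper bound is not elementary. It follows from Bandeira and van Handel (2016, Theorem 3.1), which gives $E\|Z^d\|_2\le(1+\epsilon)(1+\sqrt q)\sqrt{\tau(d)}+C_\epsilon\sqrt{\log p}$ for every $\epsilon>0$.

### 2.2 Parameter Estimation

Let $T=\lfloor(n-1)/q\rfloor$. For $s=1,\dots,T$, let $x_{is}$ collect the regressors $y_j(sq+1-r)$ with $j\in\mathcal N_i^d$ and $1\le r\le q$. Let $\beta_i$ collect the corresponding entries of row $i$ of $A$. For $d\ge d_0$ we have $y_i(sq+1)=\beta_i^Tx_{is}+e_i(sq+1)$.

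The candidate radii are the entries of $\mathbf D$ not exceeding a bound $d_{\max}$. Given $C_*>0$ and $\gamma\ge\log p$, define
$$h_2(d)=C_*\sqrt{\frac{\tau(d)+\gamma}n},\qquad h_F(d)=C_*\sqrt{\frac{m(d)+\gamma}n},\qquad h_{\max}(d)=C_*\sqrt{\frac\gamma n}.$$

**Algorithm.** The input is the series, $q$, $\mathbf D$ and a tuning parameter $\lambda>0$.

1. For each candidate $d$ and each $i$, set $R_{i0}=I$ and compute, for $s=1,\dots,T$,
$$w_{is}=\frac{R_{i,s-1}x_{is}}{\lambda\|R_{i,s-1}\|_2+|x_{is}|^2},\qquad R_{is}=R_{i,s-1}-w_{is}x_{is}^T.\tag{3}$$
2. Let $\hat A^d\in\mathcal A(d)$ have rows $\hat\beta_i=\sum_sw_{is}\,y_i(sq+1)$.
3. Output $\hat A=\hat A^{\hat d}$, where $\hat d$ is the smallest candidate $d$ such that
$$\|\hat A^d-\hat A^{d'}\|_a\le2h_a(d')\quad\text{for all candidates }d'>d\text{ and }a\in\{2,F,\max\}.\tag{4}$$

The rows can be processed in parallel, and each radius costs $O(np\tau^3)$ operations.

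## 3 Theoretical Properties

Write (1) in companion form as $\tilde{\mathbf y}(t)=\tilde A\tilde{\mathbf y}(t-1)+\tilde{\mathbf e}(t)$, where $\tilde{\mathbf y}(t)$ stacks $\mathbf y(t),\dots,\mathbf y(t-q+1)$. We take the causal solution $\tilde{\mathbf y}(t)=\sum_{l\ge0}\tilde A^l\tilde{\mathbf e}(t-l)$ and use the following conditions.

- *Condition* 1. $\|\tilde A^l\|_2\le K\delta^l$ for all $l\ge0$, where $\delta\in(0,1)$.
- *Condition* 2. The $\mathbf e(t)$, $t\in\mathbb Z$, are martingale differences for a filtration $(\mathcal F_t)$, and $\operatorname{cov}\{\mathbf e(t)\mid\mathcal F_{t-1}\}\succeq\kappa I$ for $t\ge1$, where $\kappa>0$.
- *Condition* 3. One of the following holds for all $t$ and all $u\in\mathbb R^p$:
  - (i) $E\{|u^T\mathbf e(t)|^\nu\mid\mathcal F_{t-1}\}\le\sigma^\nu|u|^\nu$, where $\nu>2$;
  - (ii) $E[\exp\{u^T\mathbf e(t)\}\mid\mathcal F_{t-1}]\le\exp(\sigma^2|u|^2/2)$.
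- *Condition* 4. $\zeta\kappa_qT\le\lambda\le(1-\zeta)\kappa_qT$, where $\zeta\in(0,1/2]$ and $\kappa_q=\kappa/\{1+(q-1)K\}^2$.

Condition 1 is equivalent to the stability condition of Hu et al. (2022). Condition 2 allows conditional heteroscedasticity, and it covers both stationary processes and processes started at zero. Constants $c,C,C_1$ depend only on $q,K,\delta,\kappa,\sigma,\nu,\zeta$, and never on $\mathbf D$. The sample size requirement is
$$n\ge C_1\{\tau\log(2\tau)+\log p\}\tag{5}$$
for a sufficiently large $C_1$.

We begin with the selected radius.

**Theorem 1.** *Assume Conditions 1, 2, 3(ii) and 4. Let $d_0\le d_{\max}$, let (5) hold with $\tau=\tau(d_{\max})$, and let $C_*\ge C$. With probability at least $1-6e^{-\gamma}-2e^{-cn}$,*
$$\hat d\le d_0\qquad\text{and}\qquad\|\hat A-A\|_a\le3h_a(d_0)\quad\text{for }a\in\{2,F,\max\}.$$
*On the same event, $\hat d=d_0$ if $|A_r(i,j)|>3C_*(\gamma/n)^{1/2}$ for some $r,i,j$ with $d(i,j)=d_0$.*

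The error bounds need no signal condition. Exact recovery needs one coefficient of order $(\gamma/n)^{1/2}$. In comparison, Hu et al. (2022) require every row to have a coefficient of larger order than $\{|\mathcal N_i^{d_0}|\log(p\vee n)/n\}^{1/2}$.

The next theorem is the main upper bound.

**Theorem 2.** *Assume Conditions 1, 2 and 4. Let $d\ge d_0$ and $\tau=\tau(d)$.*

*(a) Under Condition 3(ii), if $n\ge C\log p$, then every row-symmetric seminorm satisfies*
$$E\,\Phi(\hat A^d-A)\le\Big(\frac{C_0\sigma}{\sqrt\lambda}+Ce^{-cn/\tau}\Big)E\,\Phi(Z^d).\tag{6}$$
*The constant $C_0$ is absolute, and $C_0=1$ if the innovations are conditionally Gaussian. In particular, under (5),*
$$E\|\hat A^d-A\|_2\le C\sqrt{\frac{\tau+\log p}n},\qquad E\|\hat A^d-A\|_F\le C\sqrt{\frac{m(d)}n}.$$

*(b) Under Condition 3(i) and (5), the same Frobenius bound holds, and*
$$\|\hat A^d-A\|_2=O_P\bigg\{\sqrt{\frac{\tau\log p}n}+\frac{\tau(np^2)^{1/\nu}\log p}n\bigg\}.$$

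For bounded $\tau$ and $p=O(n^\beta)$, part (b) gives the rate $(\log p/n)^{1/2}$ when $\beta<(\nu-2)/4$. The range in Hu et al. (2022) is $\beta<(\nu-4)/8$.

The benchmark $n^{-1/2}E\Phi(Z^d)$ cannot be improved for any distance matrix or any seminorm.

**Theorem 3.** *Let $\mathbf e(t)$ be independent $N(0,\sigma^2I)$ for $t\ge1$ and zero for $t\le0$. Let $K\ge2^q$, $\delta\ge1/2$ and $\epsilon>0$. If $n\ge C_{\epsilon,q}\{\tau(d)+\log p\}$, then every seminorm $\Phi$ and every estimator $\check A$ satisfy*
$$\sup_AE\,\Phi(\check A-A)\ge(1-\epsilon)(qn)^{-1/2}E\,\Phi(Z^d),$$
*where the supremum is over $A\in\mathcal A(d)$ satisfying Condition 1.*

For $q=1$, take $\lambda=(1-\zeta)\sigma^2(n-1)$ in (6) and let $\zeta\to0$ slowly. The two bounds then agree.

**Corollary.** *In the setting of Theorem 3, let $q=1$, let $\sigma$ be known, and let $n/\{\tau\log(2\tau)+\log p\}\to\infty$. Uniformly over distance matrices and row-symmetric seminorms, the minimax risk is*
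$$\{1+o(1)\}\,n^{-1/2}E\,\Phi(Z^d),$$
*and the single estimator $\hat A^d$ attains it for all $\Phi$.*

The spectral rate suggests that $n\gg\tau+\log p$ should suffice for consistency. This is false.

**Theorem 4.** *There are absolute constants $c,\kappa,\sigma>0$ with the following property. For every sufficiently large integer $k_0$ there is a connected graph, with its shortest-path distance, such that $\tau=\tau(1)\in[2k_0,4k_0]$, $p\le\tau^2$, and*
$$\inf_{\check A}\sup E\|\check A-A\|_2\ge c\qquad\text{for all }n\le c\,\tau\log\tau.$$
*The supremum is over models of order one with $A\in\mathcal A(1)$, $\|A\|_2\le1/2$, and innovations satisfying Conditions 2 and 3(ii).*

On these graphs the minimax spectral risk is of constant order up to $n=c\tau\log\tau$. It is $O\{(\tau/n)^{1/2}\}$ from $n=C\tau\log\tau$ onward.

## 4 Discussion

Above the threshold (5), the distance matrix affects the risk only through the Gaussian matrix $Z^d$. For a band of width $d_0\ge1$, the spectral rate is $\{(d_0+\log p)/n\}^{1/2}$. For a planar lattice it is $\{(d_0^2+\log p)/n\}^{1/2}$. On irregular networks the spectral rate depends on the largest neighborhood, while the Frobenius rate depends on the average one.

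### 4.1 Limitations

Our conditions do not contain those of Hu et al. (2022). We drop independence over time, bounded neighborhoods and the signal condition. In exchange, we require a nondegenerate innovation covariance and moment bounds in all directions, which excludes a strong common factor.

The choices of $\lambda$ and $C_*$ require bounds on the model constants. We do not claim that the spectral bound in Theorem 2(b) is sharp. The innovations in Theorem 4 are conditionally heteroscedastic, with a law that depends on $A$. We have not determined whether the factor $\log\tau$ is needed for independent, identically distributed innovations.

## Appendix A: Supplementary Material

By (3), $\sum_sw_{is}x_{is}^T=I-R_{iT}$. Hence, for $d\ge d_0$,
$$\hat A^d-A=M^d-B^d,\qquad M^d=\sum_{s=1}^TH_s,\tag{7}$$
where $H_s,B^d\in\mathcal A(d)$ have $i$th rows $e_i(sq+1)w_{is}$ and $R_{iT}\beta_i$. The weight $w_{is}$ is $\mathcal F_{sq}$-measurable, so $M^d$ is a sum of martingale differences. We have $|\beta_i|\le K$, and (5) implies $e^{-cn/\tau}\le1/n$. Lemmas 1–4 are in Appendix B.

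### A.1 Proof of Theorem 1

There are at most $p^2$ candidates. By Lemma 2 and (5), with probability at least $1-2e^{-cn}$ we have $\|R_{iT}\|_2\le C/n$ for all rows and candidates. Lemma 3(a) then gives $\|B^d\|_a\le Cn^{-1}E\|Z^d\|_a$.

Apply Lemma 3(b) with $u^2=3\gamma$. Outside an event of probability $6p^2e^{-3\gamma}\le6e^{-\gamma}$,
$$\|M^d\|_a\le Cn^{-1/2}(E\|Z^d\|_a+\sqrt\gamma)$$
for the three norms and all candidates $d\ge d_0$. By (2) and (7), it follows that $\|\hat A^d-A\|_a\le h_a(d)$ for all such $d$.

Each $h_a$ is nondecreasing, so $d_0$ satisfies (4) and $\hat d\le d_0$. Applying (4) at $\hat d$ gives
$$\|\hat A-A\|_a\le\|\hat A^{\hat d}-\hat A^{d_0}\|_a+h_a(d_0)\le3h_a(d_0).$$
If $\hat d<d_0$, then $\hat A$ vanishes at all pairs at distance $d_0$. The true coefficients at those pairs are then at most $3h_{\max}(d_0)$ in absolute value. $\square$

### A.2 Proof of Theorem 2

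We always have $\|R_{iT}\|_2\le1$. Thus, for $n\ge C\log p$, Lemma 2 gives
$$E\max_i|R_{iT}\beta_i|\le Ce^{-cn/\tau}.\tag{8}$$
Part (a) follows from (7), (8), Lemma 3 and (2).

For part (b), note that $\mathbf D$ is symmetric, so each column has at most $\tau$ free entries. Therefore
$$\|B^d\|_2\le\sqrt\tau\max_i|R_{iT}\beta_i|,\qquad\|B^d\|_F\le\sqrt p\max_i|R_{iT}\beta_i|,$$
and both are negligible by (8). Lemma 1 gives $E\|M^d\|_F^2\le\sigma^2m(d)/\lambda$, which proves the Frobenius bound.

Write $E_s$ for expectation given $\mathcal F_{sq}$, and $v_{(i)}$ for the restriction of $v$ to the free entries of row $i$. Then
$$E_s|H_sv|^2\le\sigma^2\sum_i(w_{is}^Tv_{(i)})^2,\qquad E_s|H_s^Tu|^2\le\sigma^2\sum_iu_i^2|w_{is}|^2.$$
By Lemma 1, both predictable quadratic variations of $M^d$ have norm at most $V=q\sigma^2\tau/\lambda$. Expanding $|H_sv|^2$ and using $|w_{is}|\le|x_{is}|/\lambda$, we also obtain
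$$\|H_s\|_2\le\lambda^{-1}\max_i|x_{is}|\,\max_j|\mathbf e_{\mathcal N_j^d}(sq+1)|,\qquad\text{so}\qquad E\|H_s\|_2^\nu\le Cp^2(\tau/n)^\nu.$$

Let $b=L\tau(np^2)^{1/\nu}/n$. Replace $H_s$ by $H_s1\{\|H_s\|_2\le b\}$ and recenter conditionally. The truncation changes some term with probability at most $CL^{-\nu}$, and the total recentering has expected norm at most $CbL^{-\nu}$. Neither operation increases the quadratic variations.

The new increments have norm at most $2b$. By the matrix Freedman inequality (Tropp, 2011, Corollary 1.3), the norm of their sum exceeds $u$ with probability at most $(q+1)p\exp\{-u^2/(2V+4bu/3)\}$. Taking $L$ large proves the claim. $\square$

### A.3 Proof of Theorem 3

By scaling, take $\sigma=1$. Let $0<\eta\le2^{-q}$ and $\mathcal K=\{\sum_r\|A_r\|_2\le\eta\}$. On $\mathcal K$, the matrix $\tilde A$ contracts the norm $\max_r2^{1-r}|z_r|$ by a factor $1/2$. Hence Condition 1 holds on $\mathcal K$.

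Give $A$ the law of $(\eta n)^{-1/2}Z^d$. Let $X_i$ be the least squares design matrix of row $i$. Given the data, the rows of $A$ are independent Gaussian vectors with covariances $(X_i^TX_i+\eta nI)^{-1}$. Define
$$\mathcal E=\Big\{\max_i\|X_i\|_2^2\le qn\frac{(1+\eta)^2}{(1-\eta)^2}\Big\},\qquad v^{-2}=qn\frac{(1+\eta)^2}{(1-\eta)^2}+\eta n.$$

Anderson's (1955) inequality says that shifting a centered Gaussian vector, or enlarging its covariance, cannot increase the probability of a symmetric convex set. Given $A\in\mathcal K$, the stacked data are centered Gaussian with covariance at most $(1-\eta)^{-2}I$. Also, $\|X_i\|_2^2$ is at most $q$ times the squared norm of the $n\times|\mathcal N_i^d|$ data matrix. The usual tail bound for the norm of a standard Gaussian matrix therefore gives
$$P(\mathcal E^c\cap\mathcal K)\le p\exp\{-(\eta\sqrt n-\sqrt\tau)^2/2\}.$$
Together with (2) and Markov's inequality, this shows that $P(\mathcal K^c)$ and $P(\mathcal E^c)$ tend to zero as $n/(\tau+\log p)\to\infty$.

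Let $G=E\Phi(Z^d)$, which we may assume positive. Projecting $Z^d$ onto a line and applying Jensen's inequality shows that $\Phi$ is $\sqrt{\pi/2}\,G$-Lipschitz on $\mathcal A(d)$. The Gaussian Poincaré inequality then gives $E\Phi(Z^d)^2\le3G^2$.

On $\mathcal E$ the posterior covariance is at least $v^2I$. Put $b=vG/\eta$. Anderson's inequality and the bound $x\wedge b\ge x-x^2/(4b)$ give, on $\mathcal E$,
$$E\{\Phi(\check A-A)\wedge b\mid\text{data}\}\ge E\{v\Phi(Z^d)\wedge b\}\ge(1-\eta)vG.$$
The maximal risk over $\mathcal K$ is thus at least $vG\{(1-\eta)P(\mathcal E)-P(\mathcal K^c)/\eta\}$. Choose $\eta$ small and then $C_{\epsilon,q}$ large. $\square$

### A.4 Proof of Theorem 4

Fix a small absolute constant $\epsilon>0$. Put $\Lambda=\log k_0$ and $n=\lfloor k_0\Lambda/2000\rfloor$. It suffices to treat $n-1$ observations. Limits are taken as $k_0\to\infty$, and constants $C$ do not depend on $\epsilon$.

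We construct two mixtures of models, indexed by $\omega\in\{0,1\}$. They differ in one column of $A$ but have nearly the same data law.

**Step 1: masks.** A *mask* generates regressors that conceal an input added to a regression. It has a dimension $k\in[k_0,k_0^2]$, a coefficient vector $\theta\in\mathbb R^k$, a scale $\vartheta$ and an input bound $\bar\alpha$. We require
$$\vartheta^2(1+n/k)\le\epsilon,\qquad\bar\alpha\le\Lambda\vartheta,\qquad\bar V:=\bar\alpha^2\frac nk\exp\Big(\frac{12n}k+2\Lambda^{0.6}\Big)\le\epsilon\vartheta^2.\tag{9}$$
Put $\rho=\vartheta^2/k$. The state $(\bar\theta,P,\mu,P^\circ)$ starts at $(0,\rho I,0,\rho I)$. From the current state define
$$\Delta=\bar\theta-\mu,\qquad u=\Delta/|\Delta|,\qquad\Pi=I-uu^T,\qquad b=\Pi P^{-1}(\theta-\bar\theta)/k,$$
where $u$ is a fixed unit vector if $\Delta=0$. At each time $t=1,\dots,n$, the mask receives a scalar input $\alpha$ and performs three operations.

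- (M1) Draw $z\sim N(0,1)$ and put $a=\alpha+|\Delta|z$. Draw $h\sim N(-ab,\ \Pi-a^2\Pi P^{-1}\Pi/k^2)$. Set $x=zu+h$ and $f=a(1-|h|^2/k)$.
- (M2) Put $\bar\theta'=\bar\theta-ah/k$ and $P'=P-a^2\Pi/k^2$. Draw $\varepsilon\sim N(0,2-x^TP'x)$ and set $Y=\theta^Tx+\alpha-f+\varepsilon$.
- (M3) With $g=Y-\mu^Tx$, replace the state by
$$\big(\bar\theta'+P'xg/2,\ \ P'-P'xx^TP'/2,\ \ \mu+P^\circ xg/2,\ \ P^\circ-P^\circ xx^TP^\circ/2\big).$$

If $a^2\|P^{-1}\|_2>k^2/2$ or $x^TP'x>1$, the mask *halts* before the affected draw. From then on it draws $z\sim N(0,1)$, $h\sim N(0,\Pi)$ and $g\sim N(0,2)$ independently. It sets $f=0$ and $Y=\mu^Tx+g$, and updates only $\mu$ and $P^\circ$. In all cases, $(Y_t)$ is a fixed function of the sequence $(x_t,g_t)$.

A step is *regular* if
$$\|P^{-1}\|_2\le2/\rho,\qquad|\Delta|^2\le\bar V,\qquad|\vartheta^2b-\theta|\le C\sqrt\epsilon\,\vartheta\tag{10}$$
hold at its start, and its draws satisfy
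$$|z|\le\Lambda,\qquad\big||h|^2-k\big|\le\Lambda\sqrt k.\tag{11}$$
A regular step with $|\alpha|\le\bar\alpha$ has $|a|\le2\Lambda\vartheta$ and does not cause halting. It also satisfies
$$|f|\le(\bar\alpha+\Lambda\bar V^{1/2})\Lambda/\sqrt k.\tag{12}$$
Lemma 4 shows that, for $\theta\sim N(0,\rho I)$, the law of $(x_t,Y_t)_t$ does not depend on the inputs.

**Step 2: the graph.** Set
$$L=2+\lceil\log\Lambda\rceil,\qquad r=\lceil\exp(\Lambda^{2/3})\rceil,\qquad r_1=\lceil k_0^{0.02}\rceil.$$
Take a tree with leaves at level $0$ and root $o$ at level $L$. Each vertex at level 1 has $r_1$ children, and each higher vertex has $r$ children. A vertex at level $\ell\ge1$ has $N_\ell=r_1r^{\ell-1}\le k_0^{0.03}$ leaves below it.

The nodes of the graph are *responses*, one for each leaf, and *covariates*. Each leaf owns two blocks of $k_0$ covariates. The root owns one covariate. Every other vertex owns a block of $\lfloor k_0/L\rfloor$ covariates. Join response $i$ to the covariates owned by leaf $i$ and by its ancestors $v_1,\dots,v_L$. This graph is connected, with $2k_0\le\tau\le4k_0$ and $p\le\tau^2$.

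The covariate rows of $A$ are zero. Response $i$ has coefficients $\theta_i$ and $\theta_i^*$ on its own two blocks, and $\phi_v$ on the block of each ancestor $v$. For $2\le\ell\le L$ put
$$c_\ell^2=2^{L-\ell+1}N_\ell,\qquad\vartheta_\ell=2^{\ell-L}\sqrt{\epsilon/2}.$$
For $v$ at level $\ell\ge2$, let $\theta_v$ stack the vectors $\theta_{v,w}=c_\ell\phi_w/r$ over the children $w$ of $v$. Finally set $\phi_o=\omega\vartheta_L/c_L$. The column of $A$ at the root covariate is then nonrandom and has norm $\omega\sqrt\epsilon/2$.

At a given time, let $s_v$ be the inner product of $\phi_v$ with the covariates owned by $v$. Let $\bar s_v$ be the average of $s_w$ over the children of $v$. Put $\tilde s_o=s_o$, and $\tilde s_v=s_v-\bar s_{\mathrm{parent}(v)}$ for the other internal vertices. We use the following masks, listed in their order of operation.

| Mask | Regressors | $\theta$ | $\vartheta$ | Input | $\bar\alpha$ |
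|---|---|---|---|---|---|
| $v$ at level $\ell=L,\dots,2$ | blocks of its children | $\theta_v$ | $\vartheta_\ell$ | $c_\ell\tilde s_v$ | $\Lambda\vartheta_\ell$ |
| leaf $i$ | first block | $\theta_i$ | $\vartheta_2$ | $\tilde s_{v_1}$ | $\Lambda\vartheta_2/\sqrt{r_1}$ |
| leaf $i$, starred | second block | $\theta_i^*$ | $\vartheta_2$ | $f_i+\sum_{\ell\ge2}f_{v_\ell}/c_\ell$ | $k_0^{-0.45}$ |

All of them satisfy (9) for large $k_0$. In the first row, $n/k\le L\Lambda/r$, so $\bar V=o(\vartheta^2)$. In the other rows, $\bar V\le\bar\alpha^2k_0^{0.01}$ and $\epsilon/(8\Lambda^2)\le\vartheta_2^2\le\epsilon/(2\Lambda)$.

Draw the vectors $\theta$ independently from their laws $N(0,\rho I)$. With probability $1-o(1)$, all the ratios $|\theta|^2/\vartheta^2$ and $r|\theta_{v,w}|^2/\vartheta_\ell^2$ lie in $[1-\epsilon,1+\epsilon]$. Call such parameters *good*. Blocks at one level act on disjoint sets of responses. Summing over levels therefore gives $\|A\|_2\le C\sum_\ell\vartheta_\ell\le1/2$ for good parameters.

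**Step 3: an ideal process.** Let the root covariate be standard Gaussian white noise. Run the masks with their inputs clipped to $[-\bar\alpha,\bar\alpha]$. Let $\mathbf x_t$ be the vector of all covariates drawn at step $t$. The covariate part of $\mathbf y(t-1)$ is $\mathbf x_t$, and the responses are
$$y_i(t)=Y_i+Y_i^*+\sum_{\ell\ge2}Y_{v_\ell}/c_\ell,$$
with all outputs taken at step $t$.

Each input depends only on the root covariate and earlier masks. We can thus generate the masks one after another, each over its whole time range, and apply Lemma 4 conditionally. It follows that the data law does not depend on $\omega$. Moreover, all steps are regular with probability $1-o(1)$.

Suppose there has been no clipping or halting. The identity $\sum_{\ell\ge1}s_{v_\ell}=\tilde s_{v_1}+\sum_{\ell\ge2}(\tilde s_{v_\ell}+\bar s_{v_\ell})$ then gives
$$y_i(t)=\{A\mathbf y(t-1)\}_i-f_i^*+\varepsilon_i+\varepsilon_i^*+\sum_{\ell\ge2}\varepsilon_{v_\ell}/c_\ell.\tag{13}$$
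At regular steps, (12) shows that the starred inputs need no clipping and that $|f_i^*|\le k_0^{-0.9}$.

**Step 4: a stopped process.** Fix good parameters and run all masks forward in time. At each time, draw all covariates before any output $Y$. Clip only the starred inputs. In the covariance in (M1), cap $a^2$ at $k^2/(2\|P^{-1}\|_2)$ instead of halting.

A *violation* is a failure of (10) or (11), or an unstarred input exceeding its bound. At the first violation, finish drawing the current covariate vector if it has been begun. Then continue model (1) with independent standard normal innovations. Do the same after step $n$. Up to the first violation, this process can be coupled to agree with the ideal one.

We claim that, given the past, $\mathbf x_t$ is centered and sub-Gaussian, and its covariance is bounded below, all with absolute constants. We may assume (10), so $1/(2\vartheta)\le|b|\le2/\vartheta$ for every mask. Each mask produces
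$$x=\xi-\alpha b,\qquad\xi=(I-|\Delta|bu^T)(zu+\tilde h).$$
Given $z$ and the earlier masks, $\tilde h$ is centered Gaussian with covariance between $\Pi/2$ and $\Pi$. Also $|\Delta||b|\le1/2$. Stack the vectors $\xi$ and the root covariate into $\boldsymbol\xi$. Successive conditioning gives
$$\operatorname{cov}(\boldsymbol\xi)\succeq I/8,\qquad E\exp(w^T\boldsymbol\xi)\le\exp(9|w|^2/8).\tag{14}$$

The unstarred inputs are linear in $\mathbf x_t$. Hence
$$\mathbf x_t=\boldsymbol\xi+\mathcal T\mathbf x_t+\boldsymbol\psi,$$
where the matrix $\mathcal T$ is determined by the past and collects the terms $-\alpha b$ of the unstarred masks. The vector $\boldsymbol\psi$ collects the starred terms. It satisfies the deterministic bound $|\boldsymbol\psi|\le2k_0^{-0.45}\sqrt{N_L}/\vartheta_2=o(1)$.

To bound $\mathcal T$, take $v$ at level $\ell\ge2$. For a vector $x=(x_w)$ on the regressors of its mask, define
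$$(S_vx)_w=\sqrt r\Big(\theta_{v,w}^Tx_w-\frac1r\sum_{w'}\theta_{v,w'}^Tx_{w'}\Big).$$
Goodness gives $\|S_v\|_2\le2\vartheta_\ell$ and $|S_v\theta_v|\le\epsilon\vartheta_\ell^2$. By (10), it follows that $|S_vb_v|\le C\sqrt\epsilon$.

For $\ell\ge3$, child $w$ receives the input $\sqrt2(S_vx)_w$. For $\ell=2$, each of the $r_1$ leaves below $w$ receives an input of size at most $|(S_vx)_w|/\sqrt{r_1}$. In both cases,
$$|\mathcal Tx|\le6|S_vx|/\vartheta_\ell.$$
On the root covariate $\mathcal T$ has norm at most 2, and on leaf blocks it vanishes. It maps these different groups of coordinates to disjoint groups, so $\|\mathcal T\|_2\le12$.

The range of $\mathcal T$ lies in the span of the vectors $b$, and each of these satisfies $|\mathcal Tb|\le C\sqrt\epsilon|b|$. Thus $\|\mathcal T^2\|_2\le C\sqrt\epsilon\le1/2$. Consequently, however many levels there are,
$$\|I-\mathcal T\|_2\le13,\qquad\|(I-\mathcal T)^{-1}\|_2\le26.\tag{15}$$

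The law of $\mathbf x_t$ is symmetric, because all inputs change sign when all covariates do. Since $\mathbf x_t=(I-\mathcal T)^{-1}(\boldsymbol\xi+\boldsymbol\psi)$, the covariance bound follows from (14) and (15). The sub-Gaussian bound follows from the same two displays, symmetry, and the inequality $\cosh(s+s')\le(\cosh2s+\cosh2s')/2$. This proves the claim.

Each unstarred input is a linear form in $\mathbf x_t$ of norm at most $C\bar\alpha/\Lambda$. By the claim, it exceeds its bound with probability at most $2e^{-c\Lambda^2}$. A first violation of any other kind also occurs in the coupled ideal process. Averaging over the parameters, the stopped and ideal processes therefore differ with probability $o(1)$.

**Step 5: conclusion.** Modify the stopped process by omitting $-f$ from $Y$ in the starred masks. This shifts at most $nN_L$ conditional Gaussian means, each by at most $k_0^{-0.9}$, and the variances are at least 1. The Kullback–Leibler divergence is at most $nN_Lk_0^{-1.8}=o(1)$.

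By (13), the resulting process obeys (1). Before a violation, its response innovations are conditionally Gaussian with covariance between $2I$ and $6I$, since $\sum_\ell N_\ell/c_\ell^2\le1$. The innovation $\mathbf e(t)$ consists of these response innovations followed by $\mathbf x_{t+1}$, to which the claim of Step 4 still applies. Set all innovations preceding $\mathbf x_1$ to zero. Then Conditions 2 and 3(ii) hold, with absolute constants, for every good parameter value.

The two mixtures over good parameters are each within $o(1)$ in total variation of the common ideal law. Their root columns are at distance $\sqrt\epsilon/2$. Hence every estimator has maximal spectral risk at least $\{1-o(1)\}\sqrt\epsilon/4$. $\square$

## Appendix B: Technical Lemmas

In Lemmas 1 and 2 we fix a row and drop its index. Put $\lambda_s=\lambda\|R_{s-1}\|_2$ and $Q_s=I-x_sx_s^T/(\lambda_s+|x_s|^2)$. Then $0\prec Q_s\preceq I$, $R_s=Q_1\cdots Q_s$, and
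$$Q_s^2=I-\frac{2\lambda_s+|x_s|^2}{(\lambda_s+|x_s|^2)^2}\,x_sx_s^T.\tag{16}$$

**Lemma 1.** *For every data set, $\sum_sw_sw_s^T\preceq I/\lambda$.*

*Proof.* For a unit vector $v$, let $r_s=|R_s^Tv|\le\|R_s\|_2$. By (16),
$$2\lambda r_{s-1}(v^Tw_s)^2\le r_{s-1}^2-r_s^2\le2r_{s-1}(r_{s-1}-r_s).$$
Divide by $2\lambda r_{s-1}$ and sum over $s$. $\square$

**Lemma 2.** *Under Conditions 1–4, $\|R_T\|_2\le Ce^{-cn/\tau(d)}$ with probability at least $1-2e^{-cn}$.*

*Proof.* Condition 3(ii) implies 3(i) with $\nu=4$ and another constant, so assume 3(i). Let $k\le q\tau(d)$ be the dimension of $x_s$. Fix $\eta\in(0,1/2)$ such that $(1+\eta)^2(1-\zeta)<1-4\eta$.

*Excitation.* Let $u$ be an $\mathcal F_{(s-1)q}$-measurable unit vector. Write $u^Tx_s=a+\xi$, where $a$ is the conditional mean given $\mathcal F_{(s-1)q}$. Consider the block triangular Toeplitz matrix with blocks $I,-A_1,\dots,-A_{q-1}$. It maps the conditionally centered $\tilde{\mathbf y}(sq)$ to the last $q$ innovations, and its norm is at most $1+(q-1)K$. Hence $\xi$ has conditional variance at least $\kappa_q$. Its conditional $\nu$th moment is at most $C$.

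For a large enough constant $H$,
$$E\{(a+\xi)^2\wedge H\mid\mathcal F_{(s-1)q}\}\ge(1-\eta)\kappa_q.\tag{17}$$
Indeed, if $|a|\le\sqrt H/2$, truncation loses at most $4\xi^21\{|\xi|>\sqrt H/2\}$. Otherwise the truncated square is at least $H/16$ whenever $|\xi|\le\sqrt H/4$.

*Large regressors are rare.* Write $x_s=\sum_{l\ge0}\Psi_l\mathbf e(sq-l)$, where $\|\Psi_l\|_F^2\le kK^2\delta^{2l}$. The variable $U_t=\sum_l\delta^{-l}|\Psi_l\mathbf e(t)|^2$ has conditional mean at most $Ck$.

For a constant $G$ and $l\ge0$, say that $t$ *spoils* $t+l$ if $U_t>Gk\delta^{-l/2}$. If the time $sq$ is not spoiled, then $|x_s|^2\le b:=Gk/(1-\delta^{1/4})^2$. Let $J_t$ count the times in $[1,n]$ spoiled by $t$, and put $t^-=\max(-t,0)$. Markov's inequality gives $P(J_t>j\mid\mathcal F_{t-1})\le C\delta^{(j+t^-)/2}/G$. Therefore
$$E(\delta^{-J_t/4}\mid\mathcal F_{t-1})\le1+C\delta^{t^-/2}/G,\qquad E\,\delta^{-\sum_{t\le n}J_t/4}\le e^{Cn/G}.$$
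Take $G$ large. With probability at least $1-e^{-cn}$, at most $\eta\kappa_qT/H$ indices $s$ have $|x_s|^2>b$.

*A uniform lower bound.* Let $J=\lfloor c_1T/k\rfloor$ for a small constant $c_1$. If $J=0$ the lemma is trivial. Take an $\eta^3$-net of the unit sphere with at most $(3/\eta^3)^k$ points. A *scheme* is a partition of $\{1,\dots,T\}$ into at most $J$ intervals, together with one net point for each interval. There are at most $(eT/J)^J(3/\eta^3)^{kJ}$ schemes.

Fix a scheme. If $s$ lies in an interval with first index $s_0$ and net point $v$, let $u_s$ be the unit vector in the direction of $Q_{s-1}\cdots Q_{s_0}v$. This vector is $\mathcal F_{(s-1)q}$-measurable. By (17) and Azuma's inequality,
$$\sum_{s=1}^T\{(u_s^Tx_s)^2\wedge H\}\ge(1-2\eta)\kappa_qT\tag{18}$$
fails with probability at most $e^{-c'T}$, where $c'$ does not depend on $c_1$. For small $c_1$, (18) holds for all schemes at once with probability at least $1-e^{-cn}$.

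*Contraction.* Work on both events. Partition $\{1,\dots,T\}$ from left to right, closing an interval as soon as the product of its matrices $Q_s$ has norm at most $e^{-\eta}$. Suppose that fewer than $J$ intervals are closed. The partition then has at most $J$ intervals.

Delete the last index of each interval. The remaining product has norm above $e^{-\eta}$, so its transpose maps some net point to a vector of length at least $e^{-\eta-\eta^2}$. These points define a scheme. By (16),
$$\log|Q_su_s|\le-\frac{(u_s^Tx_s)^2}{\lambda_s+2|x_s|^2}.$$
On the $j$th interval, $\lambda_s\le\lambda e^{-\eta(j-1)}$. Each deleted index and each index with $|x_s|^2>b$ contributes at most $H$ to (18). The left side of (18) is therefore at most
$$\eta(1+\eta)\sum_{j=1}^J\{\lambda e^{-\eta(j-1)}+2b\}+HJ+\eta\kappa_qT\le(1+\eta)^2\lambda+2\eta\kappa_qT,$$
provided $c_1$ is small. This contradicts (18), by Condition 4 and the choice of $\eta$. Hence $\|R_T\|_2\le e^{-\eta J}$. $\square$

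**Lemma 3.** *Let $\Phi$ be a row-symmetric seminorm.*

*(a) If all rows of $B\in\mathcal A(d)$ have length at most $\beta$, then $\Phi(B)\le\sqrt{\pi/2}\,\beta\,E\Phi(Z^d)$.*

*(b) Under Conditions 2 and 3(ii), put $v=\sigma/\sqrt\lambda$. Then $E\Phi(M^d)\le C_0vE\Phi(Z^d)$, with $C_0=1$ for conditionally Gaussian innovations. If $\Phi\le\|\cdot\|_F$, then for $u\ge0$,*
$$P[\Phi(M^d)>Cv\{E\Phi(Z^d)+u\}]\le2e^{-u^2}.$$

*Proof.* (a) Let $b_i$ and $z_i$ be the rows of $B$ and $Z^d$. Let $S$ be diagonal with entries $\operatorname{sign}(b_i^Tz_i)|b_i|/\beta$. This matrix is a convex combination of sign matrices, so $\Phi(SZ^d)\le\Phi(Z^d)$. Since $E(SZ^d)=\sqrt{2/\pi}\,B/\beta$, Jensen's inequality gives the claim.

(b) For $B\in\mathcal A(d)$ we have $\langle B,H_s\rangle=\sum_ie_i(sq+1)\,b_i^Tw_{is}$. Lemma 1 gives $\sum_{s,i}(b_i^Tw_{is})^2\le\|B\|_F^2/\lambda$. The exponential supermartingale from Condition 3(ii) then yields
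$$E\exp\langle B,M^d\rangle\le\exp(v^2\|B\|_F^2/2).$$
Talagrand's comparison theorem states that any random vector satisfying this inequality obeys the asserted expectation and tail bounds, with absolute constants (Vershynin, 2018, Section 8.6).

For the constant 1, we complete the martingale to a Gaussian vector, an argument of Maurey used by Eldan and Lehec (2014). Regard $H_s$ as a vector in $\mathcal A(d)$, conditionally Gaussian with covariance $V_s$. The bound above gives $\sum_sV_s\preceq v^2I$. Given all the data, draw a centered Gaussian $H_{T+1}$ with covariance $V_{T+1}=v^2I-\sum_{s\le T}V_s$. For each $B$, the process
$$\exp\sum_{s\le t}\big\{\mathrm i\langle B,H_s\rangle+\langle B,V_sB\rangle/2\big\}$$
is a bounded martingale. So $M^d+H_{T+1}$ has the law of $vZ^d$, and conditional Jensen gives $E\Phi(M^d)\le vE\Phi(Z^d)$. $\square$

**Lemma 4.** *Consider a mask satisfying (9), with $\theta\sim N(0,\rho I)$ and fixed inputs $|\alpha_t|\le\bar\alpha$. The pairs $(x_t,g_t)$ are independent with law $N(0,I)\otimes N(0,2)$. For small $\epsilon$ and large $k_0$, all $n$ steps are regular with probability at least $1-k_0^{-2}$.*

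*Proof.* We show by induction that, until halting, $\theta$ has law $N(\bar\theta,P)$ given the past outputs. Suppose this holds at the start of a step. Given $z$, the vector $h$ is then $N(0,\Pi)$, and its covariance with $\theta$ is $-a\Pi/k$. Thus $x\sim N(0,I)$, and the law of $\theta$ given also $x$ is $N(\bar\theta',P')$. Moreover,
$$\bar\theta'^Tx+\alpha-f=\mu^Tx+|\Delta|z-a|h|^2/k+\alpha-f=\mu^Tx.$$
Hence $g\sim N(0,2)$ given $x$ and the past, and (M3) is the Gaussian posterior update. After halting, the laws of $x$ and $g$ are the same by definition. This proves the first assertion.

Except with probability smaller than any fixed power of $1/k_0$, (11) holds at all times and
$$\sum_tz_t^2\le2n,\qquad\sum_tg_t^2\le4n,\qquad\Big\|\sum_tx_tx_t^T\Big\|_2\le C(n+k).$$
Work on this event, on which $|x_t|^2\le2k$. Index the state after step $t$ by $t$, and put
$$\Gamma_t=\sum_{s\le t}a_s^2/k^2,\qquad V_t=|\Delta_t|^2+k\Gamma_t+\bar\alpha^2n/k.$$
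We prove by induction that $V_t\le\bar V$ and $\|\rho P_t^{-1}-I\|_2\le C\epsilon$.

Assume both bounds before time $t$, so that step $t$ does not halt. Let $\Delta_t'=\Delta_{t-1}-a_th_t/k$, and define $V_t'$ like $V_t$ with $\Delta_t'$ in place of $\Delta_t$. Since $h_t\perp\Delta_{t-1}$,
$$V_t'\le V_{t-1}+3a_t^2/k\le V_{t-1}(1+6/n+6z_t^2/k).\tag{19}$$
In particular, $\Gamma_t\le2\bar V/k\le2\epsilon\rho$.

The Sherman–Morrison formula gives
$$P_t^{-1}=\rho^{-1}I+\sum_{s\le t}\{(P_s')^{-1}-P_{s-1}^{-1}\}+\sum_{s\le t}\frac{x_sx_s^T}{2-x_s^TP_s'x_s}.$$
The two sums have norms at most $8\Gamma_t/\rho^2$ and $C(n+k)$. Since $\rho(n+k)\le\epsilon$, this proves the bound on $P_t^{-1}$.

Subtract the corresponding identity for $P_t^\circ$, which has no first sum. Using $P_t,P_t^\circ\preceq\rho I$, we get
$$\|P_t-P_t^\circ\|_2\le8\Gamma_t+C\epsilon^2\max_{s\le t}\|P_s'-P_{s-1}^\circ\|_2.$$
The same holds at earlier times, and $\|P_s'-P_{s-1}\|_2\le\Gamma_s$. For small $\epsilon$ it follows that $\|P_t'-P_{t-1}^\circ\|_2\le C\Gamma_t$.

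Now $\Delta_t=\Delta_t'+\pi_tg_t$, where $\pi_t=(P_t'-P_{t-1}^\circ)x_t/2$. We have $|\pi_t|^2/V_t'\le C\Gamma_t\le C\epsilon^2/n\le1/(4n)$. Therefore
$$\log(V_t/V_t')\le\chi_tg_t+g_t^2/n,\qquad\chi_t=2\pi_t^T\Delta_t'/V_t',\qquad|\chi_t|\le n^{-1/2}.\tag{20}$$
The coefficient $\chi_t$ is determined before $g_t$ is drawn. Redefine it as zero after halting or when $|\chi_t|>n^{-1/2}$. The martingale $\sum_{s\le t}\chi_sg_s$ then stays below $\Lambda^{0.6}$, except with probability $\exp(-\Lambda^{1.2}/4)$. Outside this event, (19) and (20) give
$$\log(V_t/V_0)\le10+12n/k+\Lambda^{0.6}.$$
Hence $V_t\le\bar V$, which closes the induction.

It remains to prove the last bound in (10). Given the past, $\upsilon=\theta-\bar\theta$ is $N(0,P)$. Outside an event of probability smaller than any fixed power of $1/k_0$, we therefore have at all times
$$|\upsilon|^2,\ |\theta|^2\in[(1-C\epsilon)\vartheta^2,(1+C\epsilon)\vartheta^2],\qquad|\bar\theta^T\upsilon|\le\Lambda\sqrt\rho\,|\bar\theta|,\qquad|u^T\upsilon|\le\Lambda\sqrt\rho.$$
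Here $\Lambda\sqrt\rho=o(\vartheta)$. Expanding $|\theta|^2=|\bar\theta+\upsilon|^2$ gives $|\bar\theta|\le C\sqrt\epsilon\,\vartheta$. Since $\vartheta^2b=\Pi\rho P^{-1}\upsilon$, we conclude that
$$|\vartheta^2b-\theta|\le C\epsilon|\upsilon|+|u^T\upsilon|+|\bar\theta|\le C\sqrt\epsilon\,\vartheta.\qquad\square$$
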